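# A Short Proof of a Corrected Local Rate for Momentum Coordinate Descent in Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Callahan, Vu, and Raich add a momentum step to randomized coordinate descent for matrix completion after every $t$ epochs. Their main theorem identifies an optimal coefficient $\beta^*$ and bounds the squared mean error after $k$ steps by $C(\beta^*)^k$. We show that this bound is false as stated, and give an elementary proof of a corrected version. For nondegenerate problems and normalized initial factors near the solution, the sharp order is $(k+1)^2(\beta^*)^k$. For every $t$, we prove this on each finite horizon, with a neighborhood depending on the horizon, and show that $\beta^*$ uniquely minimizes the first-order rate. For large $t$, under one further nondegeneracy condition, we prove it for all $k$ at once. An example shows that without these last two restrictions even the exponential rate can fail.**

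***Index Terms*—matrix completion, coordinate descent, heavy-ball momentum, local convergence.**

## I. Introduction

Let $M\in\mathbb R^{m\times n}$ have rank $r$, and suppose that its entries are known on a set $\Omega$. One way to recover $M$ is to minimize

$$f(A,B)=\sum_{(i,j)\in\Omega}(AB^\top-M)_{ij}^2$$

over $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$. Callahan, Vu, and Raich do this by randomized coordinate descent (RCD) [1], and in [2] they apply Polyak's momentum [3] once every $t$ epochs. With $\rho_t$ denoting the unaccelerated $t$-epoch rate, Theorem 1 of [2] asserts that $\beta^*=(1-\sqrt{1-\rho_t})^2$ is the optimal momentum and that

$$\|\mathbb E[A_kB_k^\top-M]\|_F^2\le C(\beta^*)^k, \tag{1}$$

where $C$ depends only on $M$ and $\|A_0B_0^\top-M\|_F$.

The only earlier argument we know is the sketch in [2]. It combines the error analysis of [1], an omitted perturbation expansion, the spectral radius of a block companion matrix, and a fixed-point theorem from [4]. Two steps do not go through. The companion matrix is not diagonalizable at $\beta^*$, although the quoted theorem requires this. Also, the mean of the quadratic remainder is controlled by the second moment of the error, whereas the sketch uses the square of its mean.

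Much more is known for linear iterations. Loizou and Richtárik [5] prove a bound of the form (1) for momentum strictly above the critical value. The extra factor of $k$ at the critical value is classical; see [6, Thm. B.2]. Garg and Dereziński [7] bound second moments using a triangular form of the recursion. Sharma et al. [8] show that long blocks of inner steps can stabilize outer Nesterov momentum on random quadratics. None of these results covers the nonlinear iteration of [2].

**Contributions.** Since (1) is false, it cannot be proved at its stated strength. We prove a corrected statement, Theorem 1, without relying on an earlier convergence result. The simplification is to track the linear part of $AB^\top-M$ as a function of the factors. Momentum acts on this quantity exactly, and a coordinate update acts as an orthogonal projection up to second order. The optimal coefficient and the sharp finite-horizon bound then follow from one scalar identity. This replaces all four ingredients of the sketch. Two further lemmas control the remainder for all $k$ when $t$ is large and condition (A3) below holds.

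We borrow three ideas. The projection view of coordinate descent appears in [9]. Proving optimality by evaluating a characteristic polynomial at $1$ follows Arjevani, Shalev-Shwartz, and Shamir [10]. The telescoping in Lemma 3 is modeled on Alvarez and Attouch [11].

**Notation.** We write $z=(A,B)$, with Euclidean norm $\|z\|$, and $X(z)=AB^\top$. We set $\langle H,H'\rangle_\Omega=\sum_{(i,j)\in\Omega}H_{ij}H'_{ij}$, with associated seminorm $\|\cdot\|_\Omega$. The reduced singular value decomposition of $M$ is $U\Sigma V^\top$, with singular vectors $u_j,v_j$. We exclude the trivial case $m=n=1$. Constants in $O(\cdot)$ may depend on the problem and on $t$, but not on the sampled coordinates.

## II. Background

### A. Momentum in one dimension

Fix $\rho\in(0,1)$ and put $q=1-\sqrt{1-\rho}$. Then $\rho+q^2=2q$ and $q\le\rho\le2q$.

**Lemma 1.** *Let $y_{-1}=y_0$ and $y_{k+1}=\tau y_k+\beta(y_k-y_{k-1})+w_k$ for $k\geq0$.*

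*(i) If $\beta=q^2$ and $0\le\tau\le\rho$, then*

$$|y_k|\le(k+1)q^k\Big(2|y_0|+\sum_{j<k}q^{-j-1}|w_j|\Big).$$

*(ii) Let $\tau=\rho$, $w\equiv0$, and $y_0=1$. If $\beta=q^2$, then $y_k=(1+(1-q)k)q^k$. For every other real $\beta$, we have $\limsup_k|y_k|^{1/k}>q$.*

*Proof.* If $\mu_1,\mu_2$ are the roots of $x^2-(\tau+\beta)x+\beta$, in either order, then

$$y_{k+1}-\mu_1y_k=\mu_2(y_k-\mu_1y_{k-1})+w_k. \tag{2}$$

(i) Since $0\le\tau+\beta\le2q$, both roots have modulus $q$. Let $S$ be the expression in large parentheses. By (2), $q^{-j}|y_j-\mu_1y_{j-1}|\le S$ for $j\le k$. Thus $q^{-j}|y_j|$ starts at no more than $S$ and grows by at most $S$ per step.

(ii) The formula follows by substitution. Suppose that $\limsup|y_k|^{1/k}\le q$. Evaluating the polynomial at $1$ gives

$$(1-\mu_1)(1-\mu_2)=1-\rho=(1-q)^2.$$

In particular, neither root is $1$. By (2), $y_k-\mu_1y_{k-1}=(1-\mu_1)\mu_2^k$, so $|\mu_2|\le q$, and likewise $|\mu_1|\le q$. The unique point of this disk nearest to $1$ is $q$. The product identity therefore forces $\mu_1=\mu_2=q$, and $\beta=q^2$. ∎

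### B. Randomized coordinate descent with momentum

*1) Algorithm:* Fix the vector $s\in\mathbb R^m$ that [2] uses to align signs. Let

$$\mathcal T=\{A'V^\top+UB'^\top: A'\in\mathbb R^{m\times r},\ B'\in\mathbb R^{n\times r}\}.$$

We make explicit two conditions on which [2] relies.

**(A1)** The $r$ nonzero singular values of $M$ are distinct, and $u_j^\top s\ne0$ for all $j$.

**(A2)** There is a constant $\kappa\ge1$ with $\|H\|_F\le\kappa\|H\|_\Omega$ for all $H\in\mathcal T$.

For $X$ near $M$, let $\psi(X)=(U_X\Sigma_X^{1/2},V_X\Sigma_X^{1/2})$ be formed from its $r$ leading singular triples, in decreasing order, with signs making $U_X^\top s$ positive. By (A1), $\psi$ is smooth near $M$. Put $z_*=(A_*,B_*)=\psi(M)$. The refactorization of [2] is the map $z\mapsto\psi(X(z))$, which preserves $X(z)$.

For a coordinate $p$ of $z$, let $W_p(z)$ be the partial derivative of $X(z)$ in that coordinate. Minimizing $f$ over coordinate $p$ subtracts from it

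$$\gamma=\frac{\langle X(z)-M,W_p(z)\rangle_\Omega}{\|W_p(z)\|_\Omega^2}. \tag{3}$$

This changes $X(z)$ by $-\gamma W_p(z)$ and lowers $f$ by $\gamma^2\|W_p(z)\|_\Omega^2$.

An epoch consists of $(m+n)r$ such updates, at independent uniform coordinates, followed by a refactorization. Let $\tilde z$ be the result of $t$ epochs from $z$, comprising $N=(m+n)rt$ updates. Algorithm 3 of [2] is

$$z_{-1}=z_0,\qquad z_{k+1}=\tilde z_k+\beta(z_k-z_{k-1}). \tag{4}$$

Write $X_k=X(z_k)$ and $\varepsilon=\|X_0-M\|_F$. A start is *normalized* if $z_0=\psi(X_0)$, which one refactorization ensures.

*2) Rate:* The directions $W_p=W_p(z_*)$ are nonzero multiples of the matrices $e_iv_j^\top$ and $u_je_i^\top$, and they span $\mathcal T$. Give $\mathcal T$ the inner product $\langle\cdot,\cdot\rangle_\Omega$. Let $P_p$ be the orthogonal projection of $\mathcal T$ onto $W_p^\perp$, and define

$$Q=I-\mathbb E_p[P_p],\qquad \lambda=\lambda_{\min}(Q),\qquad T=(I-Q)^N.$$

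The matrix in [2, Eq. (6)] is $Q$ written in an orthonormal basis. Since $Q$ is positive definite with trace $1$, and $\dim\mathcal T\ge2$, we have $0<\lambda<1$. Hence $T$ is positive semidefinite with largest eigenvalue $\rho_t=(1-\lambda)^N$. From now on $\rho=\rho_t$, so that $\beta^*=q^2$.

## III. Main Result

For the bound over all $k$ we need one more condition.

**(A3)** No direction $W_p$ satisfies $QW_p=\lambda W_p$.

**Theorem 1.** *Assume (A1) and (A2), and run (4) from a normalized start.*

*(a) Let $t\ge1$, $\beta=\beta^*$, and $K<\infty$. There is $\varepsilon_0>0$, depending on the problem, $t$, and $K$, such that $\varepsilon\le\varepsilon_0$ implies*

$$\|\mathbb E[X_k-M]\|_F^2\le9\kappa^2\varepsilon^2(k+1)^2(\beta^*)^k,\qquad 0\le k<K. \tag{5}$$

*There are also starts with arbitrarily small $\varepsilon>0$ for which*

$$\|\mathbb E[X_k-M]\|_F^2\ge\tfrac14(1-\rho_t)\varepsilon^2(k+1)^2(\beta^*)^k,\qquad 0\le k<K. \tag{6}$$

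*(b) For every $t\ge1$, the first-order rate*

$$R(\beta)=\limsup_{k\to\infty}\Big(\limsup_{X_0\to M}\frac{\|\mathbb E[X_k-M]\|_F}{\|X_0-M\|_F}\Big)^{1/k}$$

*has the unique minimizer $\beta^*$ over $\mathbb R$, and $R(\beta^*)=\sqrt{\beta^*}$.*

*(c) If (A3) also holds, there is $t_0=t_0(M,\Omega,s)$ such that (a) holds with $K=\infty$ for every $t\ge t_0$.*

In the setting of (c), the exponential rate predicted in [2] is thus correct for the nonlinear algorithm, but (6) rules out (1) for any finite $C$.

**Remark 1.** *Condition (A3) holds whenever every row of $U$ and $V$ has norm strictly between $0$ and $1$.* Indeed, suppose that $W=e_iv_j^\top$ satisfies $QW=\lambda W$, that is,

$$\sum_p\frac{\langle W,W_p\rangle_\Omega}{\|W_p\|_\Omega^2}W_p=(m+n)r\lambda W.$$

Directions from other rows of $A$ have coefficient zero. Multiply by $I-UU^\top$ on the left and by $v_j$ on the right. Only the term of $W$ itself survives, and $(I-UU^\top)e_i\neq0$, so $(m+n)r\lambda=1$. Pairing the displayed equation with $W$ now shows that $W$ is orthogonal to all other directions. But we can choose $(i,h)\in\Omega$ with $V_{hj}\ne0$, and $l$ with $U_{il}\ne0$. Then $\langle W,u_le_h^\top\rangle_\Omega=U_{il}V_{hj}\ne0$, a contradiction. Directions from $B$ are symmetric.

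## IV. Error Analysis

### A. Proof of parts (a) and (b)

Define the affine map $\delta(z)=(A-A_*)B_*^\top+A_*(B-B_*)^\top$, whose range is $\mathcal T$. It satisfies

$$X(z)-M=\delta(z)+(A-A_*)(B-B_*)^\top. \tag{7}$$

**Lemma 2.** *Let $p_1,\dots,p_N$ be the sampled coordinates and $\Pi=P_{p_N}\cdots P_{p_1}$. For $z$ near $z_*$, the point $\tilde z$ and all intermediate points lie within $O(\|z-z_*\|)$ of $z_*$, and*

$$\delta(\tilde z)=\Pi\,\delta(z)+O(\|z-z_*\|^2).$$

*Proof.* Each update and each refactorization is smooth near $z_*$ and fixes $z_*$. This gives the first claim. An update changes $\delta$ by exactly $-\gamma W_p$, and (3) and (7) give

$$\gamma=\frac{\langle\delta(z),W_p\rangle_\Omega}{\|W_p\|_\Omega^2}+O(\|z-z_*\|^2).$$

It therefore applies $P_p$ up to a second-order error. A refactorization preserves $X$, so by (7) it preserves $\delta$ up to a second-order error. Composing these maps proves the lemma. ∎

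Let $\bar\delta_k=\mathbb E\,\delta(z_k)$. Independence gives $\mathbb E\Pi=T$. Since $\delta$ is affine, (4) and Lemma 2 yield

$$\bar\delta_{k+1}=T\bar\delta_k+\beta(\bar\delta_k-\bar\delta_{k-1})+O(\mathbb E\|z_k-z_*\|^2) \tag{8}$$

as long as all realizations stay near $z_*$. Let $\ell_k$ solve (8) without the remainder, with $\ell_{-1}=\ell_0=\delta(z_0)=X_0-M+O(\varepsilon^2)$.

Fix $\beta$ and $K<\infty$. By induction, Lemma 2 gives $\|z_k-z_*\|=O(\varepsilon)$ for $k<K$. Hence (7) and (8) imply

$$\|\mathbb E[X_k-M]-\ell_k\|_F\le C'\varepsilon^2(k+1)q^k,\qquad 0\le k<K, \tag{9}$$

where $C'$ may depend on $\beta$, $t$, and $K$.

For $\beta=\beta^*$, apply Lemma 1(i) in an orthonormal eigenbasis of $T$. This gives

$$\|\ell_k\|_F\le2\kappa(k+1)q^k\|\ell_0\|_F,$$

which together with (9) proves (5) for small $\varepsilon$.

Next choose $F\in\mathcal T$ with $TF=\rho F$ and $\|F\|_F=1$, and choose $h$ with $\delta(z_*+h)=F$. As $\eta\downarrow0$, the normalized starts with $X_0=X(z_*+\eta h)$ have $\ell_0=\varepsilon F+O(\varepsilon^2)$. The component $\varepsilon F$ evolves into $\varepsilon y_kF$, with $y_k$ as in Lemma 1(ii).

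For $\beta=\beta^*$ we have $y_k\ge(1-q)(k+1)q^k$, while the other contributions to the mean are $O(\varepsilon^2(k+1)q^k)$. This proves (6), and (5) and (6) give $R(\beta^*)=q$. For any other $\beta$, the same starts give $R(\beta)\ge\limsup|y_k|^{1/k}>q$. ∎

### B. Proof of part (c)

It suffices to establish (9) with $K=\infty$ and $\beta=\beta^*$. We first show that no realization leaves a neighborhood of $z_*$.

**Lemma 3.** *There is $L\ge1$, independent of $t$, with the following property. If $0\le\beta\le1/(4L^2N)$ and $\varepsilon$ is small enough, depending on $t$, then every realization from a normalized start satisfies $\|z_k-z_*\|\le2L\varepsilon$ for all $k$.*

*Proof.* Fix a small ball around $z_*$ such that $X$ and $\nabla f$ are Lipschitz on it, $\psi$ is Lipschitz on its image, and

$$\|W_p(z)\|_F\le2\kappa\|W_p(z)\|_\Omega,\qquad \|X(z)-M\|_F\le2\kappa\sqrt{f(z)}. \tag{10}$$

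The first inequality follows from (A2) by continuity. The second follows from (A2) because (7), applied at $\psi(X)$, places $X-M$ within $O(\|X-M\|_F^2)$ of $\mathcal T$. We take $L$ large in terms of $\kappa$ and these Lipschitz constants only. In particular, $\|z_0-z_*\|\le L\varepsilon$.

Assume the conclusion up to index $k$. For small $\varepsilon$, Lemma 2 places all points computed up to $\tilde z_k$ in the ball. Put

$$f_j=f(z_j),\qquad D_j=f_j-f(\tilde z_j)\ge0,\qquad \Delta_j=z_j-z_{j-1},$$

with $\tilde z_{-1}=z_0$ and $\Delta_{-1}=\Delta_0=0$. We claim that, for $0\le j<k$,

$$\|\Delta_{j+1}\|^2\le LND_j+L\beta^2(\|\Delta_j\|^2+\|\Delta_{j-1}\|^2), \tag{11}$$

$$f_{j+1}-f_j\le\beta(f_j-f_{j-1})-D_j+L\beta(\|\Delta_j\|^2+\|\Delta_{j+1}\|^2). \tag{12}$$

For (11), the decrease noted after (3), together with (10) and Cauchy–Schwarz, gives $\|X(\tilde z_j)-X_j\|_F^2\le4\kappa^2ND_j$. Also, $z_j-\tilde z_{j-1}=\beta\Delta_{j-1}$. Now apply the Lipschitz bounds to

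$$\Delta_{j+1}=\psi(X(\tilde z_j))-\psi(X(\tilde z_{j-1}))+\beta(\Delta_j-\Delta_{j-1}).$$

For (12), the mean value theorem gives

$$f_{j+1}-f(\tilde z_j)=\beta\langle\nabla f(z'),\Delta_j\rangle,\qquad f_j-f_{j-1}=\langle\nabla f(z''),\Delta_j\rangle,$$

with $\|z'-z''\|\le2\|\Delta_j\|+\|\Delta_{j+1}\|$. Subtract $\beta$ times the second identity from the first, and use the Lipschitz bound on $\nabla f$.

For $1\le l\le k$, let $S=\sum_{j=0}^{l-1}\|\Delta_{j+1}\|^2$ and $D=\sum_{j=0}^{l-1}D_j$. Summing (11) gives $S\le LND+2L\beta^2S$, so $S\le2LND$. Summing (12) then gives

$$f_l-f_0\le\beta(f_{l-1}-f_0)-(1-4L^2N\beta)D\le\beta(f_{l-1}-f_0).$$

Hence $f(\tilde z_k)\le f_k\le f_0\le\varepsilon^2$. Since $\tilde z_k=\psi(X(\tilde z_k))$, (10) gives $\|\tilde z_k-z_*\|\le L\varepsilon$. Finally, $\|z_{k+1}-z_*\|\le L\varepsilon+4\beta L\varepsilon\le2L\varepsilon$. ∎

Since $\beta^*\le(1-\lambda)^{2N}$, Lemma 3 applies to $\beta^*$ for all large $t$.

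**Lemma 4.** *Assume (A3), and let $\beta=\beta^*$. For large $t$, and then for normalized starts with small $\varepsilon$, we have $\mathbb E\|z_k-z_*\|^2\le L^2\varepsilon^2(q/2)^k$ for all $k$.*

*Proof.* For $H\in\mathcal T$,

$$\mathbb E\|P_pH\|_\Omega^2=\langle H,(I-Q)H\rangle_\Omega\le(1-\lambda)\|H\|_\Omega^2,$$

with equality only if $QH=\lambda H$. Two independent updates therefore reduce the mean square by a factor of at most $(1-\lambda)^2$. Equality for some $H\ne0$ would put $H$ and every $P_pH$ in the $\lambda$-eigenspace. Some difference $H-P_pH$ is a nonzero multiple of $W_p$, so this contradicts (A3). By compactness, the two-step factor is at most $\theta(1-\lambda)^2$ for some $\theta<1$. Thus

$$\mathbb E\|\Pi H\|_\Omega^2\le\theta^{\lfloor N/2\rfloor}\rho\,\|H\|_\Omega^2.$$

Put $\nu_k=(\mathbb E\|z_k-z_*\|^2)^{1/2}$. We have $\|\tilde z_k-z_*\|\le L\|X(\tilde z_k)-M\|_F$. Combining this with (4), (7), and Lemmas 2 and 3 gives

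$$\nu_{k+1}\le\Big(L'\sqrt{\theta^{\lfloor N/2\rfloor}\rho}+\beta+O(\varepsilon)\Big)\nu_k+\beta\nu_{k-1},$$

with $L'$ independent of $t$. Let $\omega=\sqrt{q/2}$, so that $\rho\le4\omega^2$ and $\beta=4\omega^4$. For large $t$ and then small $\varepsilon$, the two coefficients are at most $\omega/2$ and $\omega^2/2$. Induction gives $\nu_k\le\nu_0\omega^k\le L\varepsilon\omega^k$. ∎

The difference $\bar\delta_k-\ell_k$ has zero initial values. By Lemma 4, it satisfies (8) with remainder $O(\varepsilon^2(q/2)^k)$. Since $\sum_jq^{-j-1}(q/2)^j=2/q$, Lemma 1(i) bounds it by $O(\varepsilon^2(k+1)q^k)$, uniformly in $k$. By (7) and Lemma 4, the same bound holds for $\mathbb E[X_k-M]-\bar\delta_k$. This is (9) with $K=\infty$, and Theorem 1 is proved. ∎

## V. Counterexamples

This section is not needed for the proof. It shows why Theorem 1 cannot do without normalization, or part (c) without its two restrictions. Throughout, $\beta=\beta^*$.

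*1) Unnormalized starts:* Take any problem satisfying (A1) and (A2), any $t$, and $z_0=(cA_*,B_*/c)$ with $c>0$. Then $X_0=M$ and $z_1=\tilde z_1=z_*$. Consequently,

$$X_2=(1+\beta-\beta c)(1+\beta-\beta/c)M$$

in every realization. This is unbounded as $c\to\infty$, although the initial error is zero. Thus (1) fails for every $t$ if arbitrary factors are allowed.

*2) Failure of the exponential rate:* Let $M=u=(\cos\alpha,\sin\alpha)^\top$ be a fully observed $2\times1$ matrix, with $0\le\alpha\le\pi/4$ and $s=e_1$. Then $Q=(I+uu^\top)/3$ and $\rho=(2/3)^N$. Conditions (A1) and (A2) hold, and (A3) holds exactly when $\alpha>0$.

**Proposition 1.** *For every large $t$ there is $\alpha_0>0$ such that, for each $\alpha\in[0,\alpha_0]$, some normalized starts arbitrarily close to $z_*$ satisfy*

$$\limsup_k\|\mathbb E[X_k-M]\|_F^{1/k}>\sqrt{\beta^*}.$$

The case $\alpha=0$ shows that (A3) cannot be dropped from part (c). The case $\alpha>0$ shows that a threshold $t_0$ is needed and must depend on the problem.

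*Proof.* Write $A=au+cu^\perp$ and $B=b$, so that $z_*$ is $(a,b,c)=(1,1,0)$. In these coordinates, $f$ and the refactorization do not depend on $\alpha$, we may take $\kappa=1$, and the updates are jointly smooth in $(\alpha,z)$. Hence Lemma 3 holds uniformly in $\alpha$.

Put $\tau=3^{-N}$, $\omega=0.9\sqrt\rho$, and $\eta=\omega\sqrt{\tau/8}$. Fix $t$ so large that Lemma 3 applies and

$$\sqrt\tau+\beta+\beta/\omega<0.1\sqrt\rho,\qquad q<\omega^2.$$

This is possible because $\beta\le\rho^2$ and $q/\rho\to1/2$. Start from $X_0=u+\varepsilon u^\perp$.

At $\alpha=0$, the linearization of $z\mapsto\tilde z$ is

$$\tilde a-1=\tilde b-1=\zeta\,(a+b-2)/2,\qquad \tilde c=\xi c.$$

Here $\zeta$ indicates that every update selects the second entry of $A$, and $\xi$ indicates that none does. Their means are $\tau$ and $\rho$.

Let $h_k$, $\tilde h_k$, and $g_k$ be the $L^2$ norms of $(a_k-1,b_k-1)$, $(\tilde a_k-1,\tilde b_k-1)$, and $c_k$. By Lemma 3, uniformly in $k$ as $(\alpha,\varepsilon)\to0$,

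$$\begin{aligned}
\max(\tilde h_k,h_{k+1})&\le(\sqrt\tau+\beta)h_k+\beta h_{k-1}+o(1)(h_k+g_k),\\
g_{k+1}&\ge\sqrt\rho\,g_k-\beta g_{k-1}-o(1)(h_k+g_k).
\end{aligned}$$

Initially $h_0=O(\varepsilon^2)$ and $g_0\sim\varepsilon$. For small $\alpha$ and $\varepsilon$, induction therefore gives

$$g_k\ge\omega g_{k-1},\qquad h_k\le\eta g_k,\qquad \max(\tilde h_k,h_{k+1})\le\eta\omega g_k. \tag{13}$$

Now consider $x=u^\top X=ab$. An update of an entry of $A$ makes the corresponding entry of $X$ exact. An update of $B$ replaces $x$ by $a^2/(a^2+c^2)$. One random update thus gives a new value $x'$ with

$$\mathbb E[x'-1\mid z]=\frac{x-1}{3}-\frac{c^2}{3(a^2+c^2)}.$$

Iterate this identity, discarding the nonpositive last term at every update after the first. Since $a^2+c^2\le2$ near $z_*$, we obtain

$$\mathbb E[\tilde x-1\mid z]\le\tau(x-1)-\tau c^2/2.$$

The function $x$ differs from the affine function $a+b-1$ by $(a-1)(b-1)$. Hence (4) and (13) give

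$$\mathbb E|x_{k+1}-\tilde x_k-\beta(x_k-x_{k-1})|\le\tfrac12(h_{k+1}^2+\tilde h_k^2+h_k^2+h_{k-1}^2)\le\frac{2\eta^2}{\omega^2}g_k^2=\frac\tau4g_k^2.$$

With $\bar x_k=\mathbb E[x_k-1]=u^\top\mathbb E[X_k-M]$, it follows that

$$\bar x_{k+1}-(\tau+\beta)\bar x_k+\beta\bar x_{k-1}\le-\frac\tau4g_k^2\le-\frac\tau4g_0^2\,\omega^{2k}.$$

Therefore $\limsup|\bar x_k|^{1/k}\ge\omega^2>q$. ∎

## VI. Conclusion

An affine error variable reduces the local analysis of momentum RCD to a scalar recursion. Under (A1) and (A2), and from normalized starts, this shows for every $t$ that the coefficient proposed in [2] is optimal to first order. It also shows that the squared mean error carries an additional factor $(k+1)^2$. Under (A3) and for large $t$, the corrected bound holds for the nonlinear algorithm at every iteration.

Our infinite-horizon argument requires $\rho_t$ to be small. It therefore does not establish the square-root speedup for $\rho_t$ near $1$ suggested in [2, Remark 3], and we have not determined the smallest admissible $t_0$ for a given problem.

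## References

[1] M. Callahan, T. Vu, and R. Raich, "Provable randomized coordinate descent for matrix completion," in *Proc. IEEE ICASSP*, 2024, pp. 9421–9425.

[2] M. Callahan, T. Vu, and R. Raich, "On momentum acceleration for randomized coordinate descent in matrix completion," in *Proc. IEEE ICASSP*, 2025, pp. 1–5.

[3] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

[4] T. Vu and R. Raich, "A closed-form bound on the asymptotic linear convergence of iterative methods via fixed point analysis," *Optim. Lett.*, 2022.

[5] N. Loizou and P. Richtárik, "Linearly convergent stochastic heavy ball method for minimizing generalization error," arXiv:1710.10737, 2017.

[6] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa, "Super-acceleration with cyclical step-sizes," arXiv:2106.09687, 2021.

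[7] S. Garg and M. Dereziński, "Perfect parallelization in mini-batch SGD with classical momentum acceleration," arXiv:2605.18609, 2026.

[8] N. Sharma, L. Gomezjurado Gonzalez, G. Talluri, S. Chandar, and H. Naganuma, "Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients," arXiv:2610.22623, 2026.

[9] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, pp. 1660–1690, 2015.

[10] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds for smooth and strongly convex optimization problems," arXiv:1503.06833, 2015.

[11] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3–11, 2001.
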